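# Spline Smoothing and Minimax Risk Among All Estimators in Regression with Uncorrelated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed design regression is studied when the errors are known only to be uncorrelated with mean zero and variance $\sigma^2$. Risks are maximized over all such error laws. For a ball of any seminorm on a finite dimensional space, and for any squared norm as loss, the minimax risk among all estimators is determined within a factor of 4. Every estimator is matched within a factor of 16, at all radii at once, by a weighted smoothing spline whose weights and smoothing parameter do not depend on the data. For Sobolev balls and squared error at the design points, an exact inequality of this kind holds for Speckman's splines. On regular designs it gives the sharp cost of a large uncertainty in the radius. This cost is polynomial for mean squared error, but only logarithmic for error quantiles. The order of the largest possible gain from nonlinearity is also found for squared error at the design points.

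*Key words and phrases.* Adaptation, complete class, minimax risk, splines, uncorrelated errors.

## 1. The model.

Suppose that

$$Y_i=f(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad E\varepsilon=0,\quad E\varepsilon\varepsilon'=\sigma^2I, \tag{1.1}$$

with $\sigma>0$ and no further condition on the errors. For the Sobolev ball $\|f^{(q)}\|_2\le\alpha$ and squared error at the design points, Speckman (1985) found the minimax *linear* estimator in this model. He then proved, for normal errors, that generalized cross-validation over a restricted range recovers the best smoothing parameter, and he suggested that normality could be weakened.

Three questions about (1.1) remain. What can nonlinear estimators achieve? What replaces the spline when the class is not an ellipsoid or the loss is not quadratic? How much is lost when $\alpha$ is unknown?

To treat these together, let $\mathscr E$ be a finite dimensional real vector space with a seminorm $J$. Let $T:\mathscr E\to\mathbb R^n$ and $L:\mathscr E\to Z$ be linear, where $Z$ is a finite dimensional normed space. We observe $Y=Tf+\varepsilon$ and estimate $Lf$ by any Borel function $\delta(Y)$. Define

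$$R(\delta,\alpha)=\sup E\|\delta(Y)-Lf\|^2,\qquad M(\alpha)=\inf_\delta R(\delta,\alpha),$$

where the supremum is over $J(f)\le\alpha$ and all error laws in (1.1). For $0<\eta<1$, let $Q_\eta(\delta,\alpha)$ be the least $t$ such that $P[\|\delta(Y)-Lf\|>t]\le\eta$ for all these $f$ and error laws.

Section 2 shows that $M(\alpha)$ lies between $w(\alpha)/4$ and $4w(\alpha)$, where

$$w(\alpha)=\sup\{E\|LX\|^2:\ J(X)\le\alpha,\ E(TX)(TX)'\preceq\sigma^2I\} \tag{1.2}$$

and $X$ ranges over random elements of $\mathscr E$ with finitely many values. It also gives two complete class theorems, up to universal constants. The penalized form of the smoothing spline suffices for $R$, and the constrained form suffices for $Q_\eta$. No condition is placed on $J$, $T$, $L$ or the norm.

Section 3 returns to Sobolev balls and arbitrary distinct design points. Speckman's spline is minimax among all estimators, and no other minimax estimator improves on it over a smaller ball. More importantly, to *every* estimator there corresponds one fixed spline whose variance and maximum squared bias are each lower bounds for its risk at every radius. Section 4 obtains the cost of adaptation on regular designs, and Section 5 examines when linear estimators suffice.

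Most comparable theory assumes normal errors. Linear estimators are then asymptotically minimax over Sobolev balls (Pinsker, 1980; Nussbaum, 1985), and an unknown radius costs nothing to first order (see Kneip, 1994). They are nearly minimax for linear functionals (Donoho, 1994), whose modulus of continuity is (1.2) with nonrandom $X$. The same is true over orthosymmetric quadratically convex sets (Donoho, Liu and MacGibbon, 1990). Juditsky and Nemirovski (2018) cover a large family of sets and norms up to logarithmic factors, and Neykov (2023) describes the Euclidean minimax rate over bounded convex sets by local entropy.

Under second moment assumptions, Peng, Prasadan and Neykov (2026) obtain minimax rates over star-shaped sets. Their bounds require independent replications of $Y$, in a number at least of the order of the local entropy. Aden-Ali, Cherapanamjeri, Høgsgaard, Larsen and Zhivotovskiy (2026) allow any number of replications, for an unconstrained mean and $\ell_p$ loss. Model (1.1) has one replication, and here both the seminorm and the loss are arbitrary.

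One observation is used throughout. Suppose an error law $P$ has mean zero and covariance $\Sigma\preceq\sigma^2I$. Then
$$(1-t)P+tN\big(0,\ \Sigma+(\sigma^2I-\Sigma)/t\big)$$
satisfies (1.1). Letting $t\downarrow0$ shows that *$R$ and $Q_\eta$ are unchanged if all covariances $\Sigma\preceq\sigma^2I$ are allowed.*

## 2. Two families of splines and the minimax risk.

For an $n\times n$ matrix $A\succeq0$, write $|y|_A^2=y'Ay$. For $\gamma\ge0$, define

$$s_{\gamma,A}=\arg\min_g\{|Y-Tg|_A^2+\gamma J(g)^2\}, \tag{2.1}$$

$$s_A=\arg\min_g\{J(g):\ |Y-Tg|_A\le1\}, \tag{2.2}$$

with $s_A=0$ if the constraint cannot be met. These are weighted versions of the two forms of the smoothing spline of Reinsch (1967). Minimizers exist, because the level sets are compact once the common null space of the seminorms involved is divided out. Taking the minimizer of least Euclidean length gives a Borel function of $Y$.

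Call the pair $(\gamma,A)$ *feasible* if

$$\|Lf\|^2\le\gamma J(f)^2+|Tf|_A^2\quad\text{for all } f\in\mathscr E. \tag{2.3}$$

Put $\kappa=2$ if $Z$ is a Hilbert space and $\kappa=4$ otherwise. The weights will come from a form of the duality behind sharp Chebyshev inequalities (Marshall and Olkin, 1960; Isii, 1962).

**LEMMA 2.1.** *Let $0\in\mathscr X\subset\mathscr E$ and $h:\mathscr X\to\mathbb R$. Suppose that $Eh(X)\ge0$ for every finitely valued $X$ in $\mathscr X$ with $E(TX)(TX)'\preceq\sigma^2I$. Then there is an $A\succeq0$ such that*

$$h(f)+|Tf|_A^2\ge\sigma^2\operatorname{tr}A\quad\text{for all }f\in\mathscr X.$$

PROOF. The proof is given in the Appendix.

**THEOREM 2.2.** *Let $\delta$ be any estimator with $R(\delta,\alpha)<\infty$ for some $\alpha>0$. There is a feasible pair such that*

$$\gamma\alpha^2+\sigma^2\operatorname{tr}A\le\kappa R(\delta,\alpha)\quad\text{for all }\alpha\ge0. \tag{2.4}$$

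*Conversely, every feasible pair satisfies*

$$R(Ls_{\gamma,A},\alpha)\le4(\gamma\alpha^2+\sigma^2\operatorname{tr}A)\quad\text{for all }\alpha\ge0. \tag{2.5}$$

*Thus a single spline* (2.1) *has maximum risk at most $16R(\delta,\alpha)$ at every radius.*

PROOF. We let the error be a second copy of the signal, as a jammer does in the theory of arbitrarily varying channels (Blackwell, Breiman and Thomasian, 1960).

Let $\mathscr X=\{f:R(\delta,J(f))<\infty\}$ and $h(f)=\kappa R(\delta,J(f))-\|Lf\|^2$. Take $X$ as in Lemma 2.1. Multiplying $X$ by an independent random sign, we may assume it is symmetric. Let $X^*$ be an independent copy, and put $Y=TX+TX^*$. Given $X$, the vector $TX^*$ is an allowed error. By this and symmetry,

$$ER(\delta,J(X))\ge E\|\delta(Y)-LX\|^2=E\|\delta(Y)-LX^*\|^2.$$

The triangle inequality gives $4ER(\delta,J(X))\ge E\|LX-LX^*\|^2$. The right side is at least $E\|LX\|^2$ by Jensen's inequality, and it equals $2E\|LX\|^2$ in a Hilbert space. Hence $Eh(X)\ge0$.

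Lemma 2.1 and the monotonicity of $R$ in $\alpha$ now give one matrix $A$ with

$$\|Lf\|^2-|Tf|_A^2+\sigma^2\operatorname{tr}A\le\kappa R(\delta,\alpha)\quad\text{whenever }J(f)\le\alpha.$$

Set

$$\gamma=\sup_{J(f)\le1}\{\|Lf\|^2-|Tf|_A^2\}\ge0. \tag{2.6}$$

Homogeneity gives (2.4), so $\gamma<\infty$. It also gives (2.3); when $J(f)=0$, apply (2.6) to arbitrarily large multiples of $f$.

For the converse, let

$$N(f,y)=(\gamma J(f)^2+|y|_A^2)^{1/2}, \tag{2.7}$$

a seminorm on $\mathscr E\times\mathbb R^n$. With $s=s_{\gamma,A}$, the usual argument of optimal recovery (Micchelli and Rivlin, 1977) gives

$$\|Ls-Lf\|\le N(s-f,Ts-Tf)\le N(s,Ts-Y)+N(f,Tf-Y)\le2N(f,\varepsilon).$$

Squaring and taking expectations proves (2.5). ∎

**COROLLARY 2.3.** *For $\alpha>0$,*

$$w(\alpha)/\kappa\le M(\alpha)\le4w(\alpha),\qquad w(\alpha)=\min_{(\gamma,A)\ \mathrm{feasible}}(\gamma\alpha^2+\sigma^2\operatorname{tr}A),$$

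*where the minimum of the empty set is infinite.*

PROOF. Taking expectations in (2.3) shows that $w(\alpha)\le\gamma\alpha^2+\sigma^2\operatorname{tr}A$ for every feasible pair. If $w(\alpha)<\infty$, apply Lemma 2.1 to $h(f)=w(\alpha)-\|Lf\|^2$ on $\{J\le\alpha\}$, and define $\gamma$ by (2.6). This produces a feasible pair attaining $w(\alpha)$. The bounds on $M$ follow from Theorem 2.2. ∎

For quantiles the second family is the appropriate one. Define

$$\omega_A(\alpha)=\sup\{\|Lf\|:\ J(f)\le\alpha,\ |Tf|_A\le1\}.$$

**THEOREM 2.4.** *Let $0<\eta<1$. For every estimator $\delta$ there is an $A\succeq0$ with $\sigma^2\operatorname{tr}A\le\eta$ and*

$$\omega_A(\alpha)\le Q_\eta(\delta,\alpha)+Q_\eta(\delta,0)\quad\text{for all }\alpha\ge0. \tag{2.8}$$

*Conversely, $\sigma^2\operatorname{tr}A\le\eta$ implies $Q_\eta(Ls_A,\alpha)\le2\omega_A(\alpha)$ for all $\alpha$. Thus a single spline* (2.2) *has error quantile at most $4Q_\eta(\delta,\alpha)$ at every radius, at the same confidence level.*

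PROOF. Write $Q(\alpha)=Q_\eta(\delta,\alpha)$ and

$$\mathscr B=\{f:\ \|Lf\|>Q(J(f))+Q(0)\}.$$

This set is symmetric and does not contain 0. Since $\varepsilon=0$ is allowed, $\|\delta(Tf)-Lf\|\le Q(J(f))$. Therefore $\|\delta(Tf)\|>Q(0)$ for $f\in\mathscr B$.

Let $X$ be symmetric with $E(TX)(TX)'\preceq\sigma^2I$. Using the error $TX$ at $f=0$ shows that $P[X\in\mathscr B]\le\eta$. So Lemma 2.1 applies to $h=\eta-1_{\mathscr B}$ and gives a matrix $A_0$. Put $c=\sigma^2\operatorname{tr}A_0$. At $f=0$ the lemma gives $c\le\eta$, and on $\mathscr B$ it gives $|Tf|_{A_0}^2\ge1-\eta+c$.

The matrix $A=A_0/(1-\eta+c)$ then satisfies $\sigma^2\operatorname{tr}A\le\eta$, and $|Tf|_A<1$ implies $f\notin\mathscr B$. Applying this to $tf$ and letting $t\uparrow1$ proves (2.8).

Conversely, $|\varepsilon|_A\le1$ with probability at least $1-\eta$, by Markov's inequality. On this event $J(s_A)\le J(f)\le\alpha$. Hence $g=(s_A-f)/2$ has $J(g)\le\alpha$ and $|Tg|_A\le1$, and so $\|Lg\|\le\omega_A(\alpha)$. ∎

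## 3. The minimax estimator on Sobolev balls.

Let $x_1,\dots,x_n$ be distinct points of an interval, with $n>q\ge1$. Take $J(f)=\|f^{(q)}\|_2$ and the loss $\sum_i(\hat f(x_i)-f(x_i))^2$, which is $n$ times Speckman's loss.

The natural spline interpolant minimizes $J$, so $\mathscr E$ may be taken to be the space of natural splines of degree $2q-1$ with these knots. In the basis $\{\varphi_k\}$ of Demmler and Reinsch (1975), the model is

$$z_k=\beta_k+\xi_k,\qquad J(f)^2=\sum\lambda_k\beta_k^2,\qquad 0=\lambda_1=\dots=\lambda_q<\lambda_{q+1}\le\dots\le\lambda_n.$$

The change of coordinates is orthogonal. Thus $\xi$ ranges over the same error laws, and the loss is $|\delta-\beta|^2$.

Speckman's estimator $\hat f_\gamma$ multiplies $z_k$ by $d_k=(1-b_k)_+$, where $b_k=\sqrt{\gamma\lambda_k}$. For $0\le\gamma\le\lambda_{q+1}^{-1}$,

$$R(\hat f_\gamma,\alpha)=q\sigma^2+\gamma\alpha^2+V(\gamma),\qquad V(\gamma)=\sigma^2\sum_{k>q}d_k^2. \tag{3.1}$$

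We first remove the polynomial part. Call the problem involving only the coordinates $k>q$ the *reduced problem*. Denote its maximum risk by $R^+$, and allow its estimators to use independent randomization.

Given $\delta$, simulate $z_1,\dots,z_q$ from independent $N(0,\tau^2)$ coefficients and independent $N(0,\sigma^2)$ errors. Let $\delta_\tau$ consist of the last $n-q$ coordinates of $\delta(z)$. Each of the first $q$ coordinates has Bayes risk $\sigma^2\tau^2/(\tau^2+\sigma^2)$, so

$$R^+(\delta_\tau,\alpha)\le R(\delta,\alpha)-q\sigma^2\tau^2/(\tau^2+\sigma^2)\quad\text{for all }\alpha. \tag{3.2}$$

In the proofs of this section we rescale to $\sigma=1$, and all indices exceed $q$.

The following lemma is the key step. It is a constrained risk inequality in the sense of Brown and Low (1996).

**LEMMA 3.1.** *In the reduced problem, let $\alpha,\gamma>0$. If $R^+(\delta,\alpha)\le\gamma\alpha^2$, then $R^+(\delta,0)\ge V(\gamma)$.*

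PROOF. Let $S_0=\{k:b_k<1\}$ and $g_k=(1-b_k^2)_+$. For a vector $u\ge0$, let $z(u)$ have independent symmetric coordinates $\pm\sqrt{u_k}$. Call $u$ *good* if

$$E|\delta(z(u))|^2\ge\sum d_k^2u_k.$$

It suffices to write the indicator vector $1_{S_0}$ as a convex combination of good vectors. The corresponding mixture of the $z(u)$ has mean zero and covariance at most $I$. Used as the error at $\beta=0$, it gives risk at least $\sum d_k^2$.

Let $S\subset S_0$ be nonempty, and let $j$ minimize $b_k$ over $S$. We claim that

$$u=1_S+(t-1)e_j\quad\text{is good for some }t\ge1, \tag{3.3}$$

where $e_j$ is the $j$th unit vector. Choose $t\ge1$ and $0<c\le1/g_j$, with either $t=1$ or $c=1/g_j$, so that $v_k=cg_ku_k$ satisfies $\sum\lambda_kv_k=\alpha^2$. This is done by first increasing $c$ from 0 and then, if necessary, increasing $t$. In both cases $0\le u_k-v_k\le1$ for every $k$.

Let the $\beta_k=\pm\sqrt{v_k}$ have independent symmetric signs. Given $\beta$, let the $z_k=\pm\sqrt{u_k}$ be independent with means $\beta_k$. Their conditional variances are $u_k-v_k\le1$, so these errors are allowed. Marginally, $z$ has the law of $z(u)$, and $E(\beta_k\mid z)=cg_kz_k$.

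Put $s^2=E|\delta(z)|^2$ and $G^2=\sum g_k^2u_k$. The hypothesis and the Cauchy–Schwarz inequality give

$$\sum b_k^2v_k=\gamma\alpha^2\ge E|\delta-\beta|^2\ge s^2-2cGs+\sum v_k.$$

Since $\sum(1-b_k^2)v_k=cG^2$, this says that $s^2-2cGs+cG^2\le0$. It follows that

$$(G-s)^2\le(1-1/c)s^2\le(1-g_j)s^2=b_j^2s^2,$$

and so $G\le(1+b_j)s$. On the other hand, $g_k=(1+b_k)d_k$ gives $G^2\ge(1+b_j)^2\sum d_k^2u_k$. This proves (3.3).

Finally,
$$1_S=t^{-1}u+(1-t^{-1})1_{S\setminus\{j\}},$$
and the zero vector is good. Induction on the size of $S$ completes the proof. ∎

**THEOREM 3.2.** *For every estimator $\delta$ there is a $\gamma\in[0,\lambda_{q+1}^{-1}]$ such that*

$$R(\delta,\alpha)\ge q\sigma^2+\max\{\gamma\alpha^2,\ V(\gamma)\}\quad\text{for all }\alpha\ge0. \tag{3.4}$$

*In particular, $R(\hat f_\gamma,\alpha)\le2R(\delta,\alpha)$ for all $\alpha$.*

PROOF. By (3.2), $R(\delta,\alpha)\ge q$. Put

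$$\gamma^*=\inf_{\alpha>0}\,(R(\delta,\alpha)-q)/\alpha^2.$$

If $\gamma^*\ge\lambda_{q+1}^{-1}$, take $\gamma=\lambda_{q+1}^{-1}$, for which $V(\gamma)=0$.

Otherwise let $\gamma'>\gamma^*$. By (3.2), $R^+(\delta_\tau,\alpha)\le\gamma'\alpha^2$ for some $\alpha>0$ and all large $\tau$. Lemma 3.1 and (3.2) give $R(\delta,0)\ge q+V(\gamma')$ on letting $\tau\to\infty$. Now let $\gamma'\downarrow\gamma^*$. Since $V$ is continuous and $R(\delta,\alpha)\ge R(\delta,0)$, (3.4) holds with $\gamma=\gamma^*$. ∎

REMARK. Neither entry of the maximum can be multiplied by a constant larger than 1. To see this, take $\delta=\hat f_{\gamma'}$ with $0<\gamma'<\lambda_{q+1}^{-1}$, and compare (3.1) with (3.4) at $\alpha=0$ and as $\alpha\to\infty$.

For minimax estimators, the maximum in (3.4) becomes a sum on the smaller balls. The first assertion of the next theorem rests on the classical device of a least favorable two point law (Hodges and Lehmann, 1950; compare Krivosheev, 2021), and no novelty is claimed for it.

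**THEOREM 3.3.** *Let $\alpha_0>0$, and let $\gamma_0$ solve*
$$\sigma^2\sum_{k>q}\lambda_k\big((\gamma_0\lambda_k)^{-1/2}-1\big)_+=\alpha_0^2.$$
*Then $M(\alpha_0)=R(\hat f_{\gamma_0},\alpha_0)$. Every $\delta$ with $R(\delta,\alpha_0)=M(\alpha_0)$ satisfies $R(\delta,\alpha)\ge R(\hat f_{\gamma_0},\alpha)$ for $0\le\alpha\le\alpha_0$.*

PROOF. Evaluate $b_k$ and $d_k$ at $\gamma_0$. Put $v_k=d_k/b_k$ and $D=\operatorname{diag}(d_k)$, and fix $\rho=\alpha^2/\alpha_0^2\le1$. We construct independent pairs $(\beta_k,z_k)$.

If $d_k=0$, take $\beta_k=0$ and a symmetric $z_k=\pm1$. If $d_k>0$, then

$$1+\rho v_k\le1+v_k<v_k/d_k^2.$$

There is therefore a symmetric law for $z_k$ which is supported on $|z_k|\le\sqrt{v_k}/d_k$, has second moment $1+v_k$, and has atoms at $\pm\sqrt{1+\rho v_k}$. Given $z_k$, let $\beta_k=\pm\sqrt{v_k}$ have mean $d_kz_k$.

Relative to its marginal law, $z_k$ has conditional density $1+d_kz_k\beta_k/v_k$ given $\beta_k$. Since $d_k(1+v_k)=v_k$, its conditional mean is $\beta_k$ and its conditional variance is 1. Also $\sum\lambda_k\beta_k^2=\alpha_0^2$ and $E(\beta\mid z)=Dz$. Hence

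$$R^+(\delta_\tau,\alpha_0)\ge\gamma_0\alpha_0^2+V(\gamma_0)+E|\delta_\tau(z)-Dz|^2.$$

Together with (3.2), this proves the first assertion.

If $\delta$ is minimax, the last term tends to zero as $\tau\to\infty$. So $\delta_\tau(y)\to Dy$ in mean square at each of the finitely many points $y=(\pm\sqrt{1+\rho v_k})_k$. Now take $\beta_k=\sqrt{\rho v_k}$, and independent $z_k=\pm\sqrt{1+\rho v_k}$ with means $\beta_k$. The variances are 1 and $J(f)=\alpha$. The risk of $\delta_\tau$ tends to that of $Dz$, which is $\gamma_0\alpha^2+V(\gamma_0)$. Another use of (3.2) finishes the proof. ∎

## 4. Adaptive estimators.

Remain in the setting of Section 3, let $n\to\infty$, and put $r=1/(2q+1)$.

**ASSUMPTION 4.1.** For some $c>0$, $\lambda_{kn}=n^{-1}(ck)^{2q}(1+o(1))$, uniformly for $k/n^r$ in compact subsets of $(0,\infty)$.

By Theorem 2.2 of Speckman (1985), this holds for his regular designs, which include equally spaced points.

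Suppose the radius is known only to lie in $[\alpha_0,B\alpha_0]$, where $\alpha_0>0$, $B\ge1$ and $\sigma$ are fixed. The cost of adaptation, in mean square and in probability, is measured by

$$\Pi_n=\inf_\delta\sup_{\alpha_0\le\alpha\le B\alpha_0}\frac{R(\delta,\alpha)}{M(\alpha)},\qquad \Pi_{n,\eta}=\inf_\delta\sup_{\alpha_0\le\alpha\le B\alpha_0}\frac{Q_\eta(\delta,\alpha)^2}{M(\alpha)}.$$

**THEOREM 4.2.** *Under Assumption 4.1, with $\rho_B=r^r(1-r)^{1-r}B^{2r(1-r)}$,*

$$\rho_B\le\liminf\Pi_n\le\limsup\Pi_n\le(1+B^{-2r})\rho_B.$$

*The upper bound is achieved by $\hat f_\gamma$ with a nonrandom $\gamma$.*

PROOF. Approximation by Riemann sums gives

$$n^{-r}V(n^rs)\to v(s)=\sigma^2c^{-1}s^{-1/(2q)}\int_0^1(1-t^q)^2\,dt.$$

By monotonicity, the convergence is locally uniform in $s>0$. From Theorem 3.3 and (3.1),

$$n^{-r}M(\alpha)\to\mu(\alpha)=\min_s\{\alpha^2s+v(s)\}=\mu(1)\alpha^{2r},$$

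locally uniformly in $\alpha>0$. At the minimizing $s$, the two summands are $r\mu(\alpha)$ and $(1-r)\mu(\alpha)$. The product $s^rv(s)^{1-r}$ does not depend on $s$, so

$$(\alpha^2s)^rv(s)^{1-r}=r^r(1-r)^{1-r}\mu(\alpha)\quad\text{for all }s>0. \tag{4.1}$$

Choose $s_*$ so that

$$v(s_*)/\mu(\alpha_0)=B^2\alpha_0^2s_*/\mu(B\alpha_0).$$

By (4.1) at $\alpha=B\alpha_0$, the common value is $\rho_B$.

Given $\delta$, take $\gamma$ from Theorem 3.2. If $\gamma\ge n^rs_*$, then $R(\delta,B\alpha_0)\ge n^rB^2\alpha_0^2s_*$. Otherwise $R(\delta,\alpha_0)\ge V(n^rs_*)$. This proves the lower bound.

For $\gamma=n^rs_*$, the limiting risk ratio of $\hat f_\gamma$ is $(\alpha^2s_*+v(s_*))/\mu(\alpha)$, which is convex in $\log\alpha$. Its values at the two endpoints are $\rho_B(1+B^{2r-2})$ and $\rho_B(1+B^{-2r})$. The second is the larger, since $r\le1/3$. ∎

The two bounds agree to first order as $B\to\infty$. In that limit, neither cross-validation nor any other use of the data improves on fixing $\gamma$ in advance. For quantiles the answer is quite different.

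**THEOREM 4.3.** *Under Assumption 4.1, for fixed $0<\eta<1$, both $\liminf\Pi_{n,\eta}$ and $\limsup\Pi_{n,\eta}$ lie between positive multiples of*

$$\big((1+\log B)/\eta\big)^{1-r},$$

*with constants depending only on $q$ and $c$. The upper bound is achieved by a spline of the form* (2.2).

PROOF. Put

$$\ell=1+\lfloor2r\log_2B\rfloor,\quad s^2=\ell\sigma^2/\eta,\quad \alpha_j=2^{j/(2r)}\alpha_0,\quad K_j=2^j\lceil(n\alpha_0^2/s^2)^r\rceil.$$

Then $\alpha_{\ell-1}\le B\alpha_0<\alpha_\ell$. For large $n$, $0\le j<\ell$ and $K_j<k\le2K_j$, Assumption 4.1 gives

$$s^2K_j\asymp\alpha_j^2/\lambda_k\asymp(\ell/\eta)^{1-r}M(\alpha_j), \tag{4.2}$$

with constants depending only on $q$ and $c$.

Let $P_j$ be the projection on the first $K_j$ coordinates, and set $A=\sum_{j<\ell}P_j/(s^2K_j)$. Then $\sigma^2\operatorname{tr}A=\eta$. For $\alpha_j\le\alpha\le\alpha_{j+1}$,

$$\omega_A(\alpha)^2\le s^2K_j+\alpha_{j+1}^2/\lambda_{K_j+1}.$$

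Theorem 2.4 and (4.2) give the upper bound.

Conversely, given $\delta$, take $A$ from Theorem 2.4, so that $\operatorname{tr}A\le\ell/s^2$. The $\ell$ bands $(K_j,2K_j]$ are disjoint. One of them therefore contains a $k$ with $A_{kk}\le1/(s^2K_j)$. Multiples of $\varphi_k$ show that
$$\omega_A(\alpha_j)^2\ge\min\{s^2K_j,\ \alpha_j^2/\lambda_k\}.$$
Now apply (2.8) and (4.2). ∎

REMARK. Weighted residuals were used in the discrepancy principle by Blanchard and Mathé (2012). Theorem 2.4 shows that in model (1.1) no other method does better, beyond a constant. Differences between adaptation in mean and in probability have been found in normal models by Cai and Low (2006) and Kotekal and Gao (2023).

## 5. Linear estimators.

Return to the general problem of Section 1. The splines (2.1) are nonlinear in general, but in several cases they can be replaced by linear estimators.

Say that $J$ has *type* 2 *with constant* $\tau\ge1$ if
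$$EJ\Big(\sum\pm f_i\Big)^2\le\tau^2\sum J(f_i)^2$$
for all finite families, the signs being independent and symmetric. Maurey (1974) proved that a linear map from a subspace of such a space into a Hilbert space extends to the whole space, with its norm increased by a factor of at most $\tau$.

**THEOREM 5.1.** *For every estimator $\delta$ there is a linear estimator $H$ with $R(H,\alpha)\le CR(\delta,\alpha)$ for all $\alpha>0$, in each of the following cases.*

(a) *$Z=\mathbb R^m$ with the maximum norm. Here $C=4$.*

(b) *$Z$ is a Hilbert space and $J$ has type 2 with constant $\tau$. Here $C=2\tau^2$.*

(c) *$\mathscr E=Z=\mathbb R^n$ with Euclidean loss, $T=L=I$, and $J$ is invariant under sign changes in some orthonormal basis. Here $C=2$.*

PROOF. We may assume that $R(\delta,\alpha)<\infty$ for some $\alpha>0$. Take $(\gamma,A)$ from Theorem 2.2. By (2.3), the map $(f,Tf)\mapsto Lf$ has norm at most 1 with respect to the seminorm $N$ of (2.7).

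After dividing out the null space of $N$, extend this map to a linear map $U$ on $\mathscr E\times\mathbb R^n$. In (a), the Hahn–Banach theorem applied to each coordinate gives $\|U\|\le1$. In (b), $N$ has type 2 with constant $\tau$, so Maurey's theorem gives $\|U\|\le\tau$. With $Hy=U(0,y)$ we have $HY-Lf=U(-f,\varepsilon)$. Therefore
$$R(H,\alpha)\le\|U\|^2(\gamma\alpha^2+\sigma^2\operatorname{tr}A),$$
and (2.4) applies.

In (c), averaging (2.3) over sign changes replaces $A$ by its diagonal $(a_k)$. Take $H=\operatorname{diag}(\min(a_k,1))$, whose variance is at most $\sigma^2\operatorname{tr}A$. Let $f_S$ be the restriction of $f$ to $S=\{k:a_k<1\}$. It is an average of sign changes of $f$, so $J(f_S)\le J(f)$. By (2.3) applied to $f_S$, the squared bias is at most $\sum_S(1-a_k)f_k^2\le\gamma J(f)^2$. Again (2.4) applies. ∎

Part (b) covers $L_p$ roughness penalties with $2\le p<\infty$, for every design and quadratic loss. Part (c) covers Besov bodies, including those on which nonlinear methods attain better rates under normal errors (Donoho and Johnstone, 1998).

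These cases might suggest that nonlinearity is useless in model (1.1). It is not. Let $M_{\rm lin}$ denote the minimax risk among linear estimators.

**THEOREM 5.2.** *Let $L=T$, let the loss be Euclidean, and let $\sigma=1$. There is a universal constant $C$ such that, for all $J$, $T$ and $\alpha>0$,*

$$M_{\rm lin}\le C\Big(M+\frac{M^2}{\log(2+M)}\Big). \tag{5.1}$$

*The order cannot be improved. For every $N\ge3$ there is such a problem with $n\le2N$, $M\le C\sqrt{N\log N}$ and $M_{\rm lin}\ge N/2$.*

The proof uses two known results.

(i) *Widths of the octahedron* (Kashin, 1977; Garnaev and Gluskin, 1984). For $1\le m<N$, with universal constants,

$$\inf_F\ \sup_{0\ne a\in F}\frac{|a|^2}{|a|_1^2}\asymp\min\Big\{1,\ \frac{1+\log(N/m)}{m}\Big\},$$

where $F$ ranges over subspaces of $\mathbb R^N$ of codimension at most $m$.

(ii) *Restricted invertibility* (Bourgain and Tzafriri, 1987, in the form of Spielman and Srivastava, 2012). If $P$ is an orthogonal projection of rank $4N$ in $\mathbb R^{8N}$, there is a set $S$ of $N$ coordinates such that $|Pa|^2\ge|a|^2/8$ for all $a$ supported on $S$.

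PROOF. Let $\Theta=\{Tf:J(f)\le\alpha\}$ and $w=w(\alpha)\le2M$. Take a feasible pair attaining $w$, and let $F$ be spanned by the eigenvectors of $A$ with eigenvalues at most $1/2$. By (2.3),

$$\operatorname{codim}F\le2w,\qquad|\theta|^2\le2w\quad\text{for }\theta\in\Theta\cap F. \tag{5.2}$$

If $w<1/2$, then $F=\mathbb R^n$ and the zero estimator proves (5.1). Otherwise put $m=\lfloor4w\rfloor\ge\max(2,2w)$ and $N=\lceil m^{3/2}\rceil$.

Write $\Theta=U_0+\Theta_0$, where $U_0=T(\ker J)$ and $\Theta_0=\Theta\cap U_0^\perp$ is compact. By (5.2), $U_0\cap F=\{0\}$, so $\dim U_0\le m$. Let

$$\Delta=\inf_{\dim U<8N}\ \max_{\theta\in\Theta_0}\operatorname{dist}(\theta,U).$$

Projecting $Y$ on $U_0+U$ shows that

$$M_{\rm lin}\le m+8N+\Delta^2. \tag{5.3}$$

Suppose $\Delta>0$, and choose $\theta_1,\dots,\theta_{8N}\in\Theta_0$ spanning a parallelepiped of maximal volume. Each is at distance at least $\Delta$ from the span of the others. Their Gram matrix $\Gamma$ therefore has $\operatorname{tr}\Gamma^{-1}\le8N/\Delta^2$, so at least $4N$ of its eigenvalues are $\Delta^2/2$ or more. Apply (ii) to the projection on $4N$ corresponding eigenvectors. This gives a set $S$ of size $N$ with

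$$\Big|\sum_{i\in S}a_i\theta_i\Big|^2\ge\Delta^2|a|^2/16\quad\text{for all }a\in\mathbb R^S.$$

The condition $\sum a_i\theta_i\in F$ defines a subspace of $\mathbb R^S$ of codimension at most $m$. By (i), this subspace contains an $a$ with $|a|_1=1$ and $|a|^2\ge c_0(\log m)/m$, for a universal $c_0>0$. The vector $\sum a_i\theta_i$ lies in $\Theta\cap F$, so (5.2) gives
$$\Delta^2\le32wm/(c_0\log m).$$
Substitution in (5.3) proves (5.1).

For the example, let $m=\lceil\sqrt{N\log N}\rceil<N$. By (i), there is a subspace $F\subset\mathbb R^N$ of codimension at most $m$ on which $|a|^2\le b|a|_1^2$, where $b=C_0(\log N)/m$ and $C_0$ is universal. Let $P$ be the projection on $F^\perp$, and take

$$\mathscr E=\mathbb R^N,\quad J(f)=|f|_1,\quad\alpha=\sqrt N,\quad Tf=(f,\ tPf)\in\mathbb R^N\times F^\perp,\quad t^2=1+2bN.$$

Since $f-Pf\in F$ and $|f-Pf|_1\le|f|_1+\sqrt N|Pf|$, we have $|f|^2\le2bJ(f)^2+t^2|Pf|^2$. Hence

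$$|Tf|^2\le2bJ(f)^2+2|tPf|^2.$$

Thus $\gamma=2b$, with $A$ equal to twice the projection on the second factor, is feasible. By (2.5), $M\le8(bN+m)\le C\sqrt{N\log N}$.

Now average the risk of a linear estimator $H$ over the points $f=\pm\sqrt N e_i$. The result is $\operatorname{tr}\{(I-H)TT'(I-H)'\}+\operatorname{tr}HH'$. Its minimum over $H$ is $\sum\nu_k/(1+\nu_k)$, where the $\nu_k$ are the eigenvalues of $T'T$. Since $T'T\succeq I$, this is at least $N/2$. ∎

## 6. Remarks.

In Section 2, finite dimensionality serves only to supply measurable minimizers. The lower bounds (2.4) and (2.8) do not use it, and the upper bounds hold for any measurable minimizer.

Finding the best feasible pair is a convex problem. It is a semidefinite program when $J$ and the loss are quadratic. For other seminorms, checking (2.3) may be hard, and no general algorithm is claimed. Nor are the constants 4 and 16 claimed to be the best possible.

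The error laws in the lower bounds are generally dependent. The results therefore do not conflict with the efficiency of cross-validation for independent errors. They show that such efficiency, taken uniformly over Sobolev balls, cannot follow from (1.1) alone. Classes without central symmetry, such as the monotone functions, are not covered.

## APPENDIX

PROOF OF LEMMA 2.1. In the product of the space of symmetric matrices with $\mathbb R$, let $\mathscr C$ be the convex hull of the points

$$\big((Tf)(Tf)'+P,\ h(f)+t\big),\qquad f\in\mathscr X,\quad P\succeq0,\quad t\ge0.$$

By hypothesis, $\mathscr C$ does not meet the ray $\{(\sigma^2I,s):s<0\}$. Disjoint convex sets in finite dimensions can be separated. Hence there is a pair $(A,c)\ne(0,0)$ such that

$$\operatorname{tr}(AS)+cu\ge\sigma^2\operatorname{tr}A+cs\quad\text{for all }(S,u)\in\mathscr C\text{ and }s<0.$$

Since $P$ and $t$ can be arbitrarily large, $A\succeq0$ and $c\ge0$. If $c=0$, the choice $f=0$, $P=0$ gives $\operatorname{tr}A\le0$ and hence $A=0$, a contradiction. We may therefore normalize to $c=1$. Taking $P=0$, $t=0$ and $s\uparrow0$ proves the lemma. ∎
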